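# Approximating interval data minmax regret problems with two or more solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider combinatorial optimization problems with interval costs in which $k$ solutions are prepared in advance and the cheapest one is used once the costs are known. For $k=1$, one call to a solver for the deterministic problem approximates the minimal maximal regret within a factor of 2. For $k=2$ and $n$ elements, we show that the best ratio attainable with polynomially many calls, and no other access to the feasible set, is $\Theta(\sqrt{n/\log n})$. For every fixed $k\ge 3$, any finite ratio requires exponentially many calls, and for the minimum $s$–$t$ cut problem no finite ratio is attainable in polynomial time unless NP = RP.

*Keywords:* Robust optimization; Maximal regret; Finite adaptability; Approximation algorithms; Oracle complexity

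## 1. Introduction

When the costs in a combinatorial optimization problem are known only to lie in intervals, a solution is often judged by its maximal regret, that is, by the most it can lose against the optimum. Kasperski and Zieliński [11] proved that an optimal solution for the midpoint costs has at most twice the smallest possible maximal regret. Their algorithm uses nothing about the problem except a solver for its deterministic version. It was extended by Conde [3], and lower bounds for particular problems have recently been given in [12].

A decision maker can often keep a second plan in reserve and choose between the two after seeing the costs. Buchheim and Kurtz [2] studied such lists of solutions under the worst case cost criterion. The regret criterion for lists was considered by Crema [5], and for policies in uncertain Markov decision processes by Lutz et al. [13]. We know of no approximation guarantee for it in the setting of [11]. There is a reason to expect one. The proof in [11] rests on a triangle inequality, and it resembles the case $k=1$ of the farthest point algorithm for the $k$-center problem [7], which has ratio 2 for every $k$. We therefore ask whether a deterministic solver suffices to choose two or more solutions nearly optimally.

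In this paper, we answer this question for every fixed $k$. For pairs, we give a deterministic algorithm with ratio $O(\sqrt{n/\log n})$ that makes polynomially many calls to the solver. No algorithm restricted to polynomially many such calls, even a randomized one, is better by more than a constant factor. For three or more solutions, any finite ratio requires exponentially many calls. The obstacles persist when the problem is given explicitly. Unless NP = RP, pairs cannot be approximated within $n^{1/4-\delta}$ for a certain polynomially solvable problem, and triples cannot be approximated at all for minimum $s$–$t$ cut. On the other hand, pairs of paths with nonnegative costs can be approximated within $3+\delta$.

The threshold $\sqrt{n/\log n}$ also governs the oracle approximation of the diameter of a convex body [1], and our enumeration within groups of logarithmic size is in the spirit of that work. The use of list decoding to turn an oracle lower bound into a hardness result is due to Dobzinski and Vondrák [6].

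## 2. Problem formulation

We follow the notation of [11]. There is a set $E$ of $n\ge2$ elements and a nonempty family $\Phi\subseteq 2^E$ of feasible solutions. The cost of $e\in E$ lies in an interval $[\underline c_e,\bar c_e]$ with rational endpoints, width $\ell_e=\bar c_e-\underline c_e$ and midpoint $m_e$. The product $\Gamma$ of the intervals is the set of scenarios. We write $F(X,S)$ for the cost of $X$ under $S\in\Gamma$, and $F^*(S)=\min_{X\in\Phi}F(X,S)$. For a vector $x$ and a set $T\subseteq E$, we put $x(T)=\sum_{e\in T}x_e$.

A *list* is a nonempty set $\mathcal X\subseteq\Phi$. Its maximal regret is
$$Z(\mathcal X)=\max_{S\in\Gamma}\Bigl\{\min_{X\in\mathcal X}F(X,S)-F^*(S)\Bigr\}.$$
We study the problem
$$\mathrm{ROB}(k):\qquad OPT_k=\min\{Z(\mathcal X):\ \mathcal X\subseteq\Phi,\ 1\le|\mathcal X|\le k\}.$$
An algorithm has ratio $\gamma$ if it returns a list of at most $k$ solutions with $Z(\mathcal X)\le\gamma\,OPT_k$. A randomized algorithm must do so with probability at least $1/2$ on every instance.

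Let $\mathtt{AOpt}$ be a solver that returns some cheapest member of $\Phi$ for a given cost vector. An *oracle algorithm* knows $E$ and the intervals, but learns about $\Phi$ only by calling $\mathtt{AOpt}$. Our algorithm calls it only on scenarios from $\Gamma$. Our lower bounds allow calls on arbitrary real vectors.

The following quantity appears in Propositions 2 and 3 of [11]:
$$D(X,Y)=\sum_{e\in X\setminus Y}\bar c_e-\sum_{e\in Y\setminus X}\underline c_e=\max_{S\in\Gamma}\{F(X,S)-F(Y,S)\}.$$
Its elementary properties show that $\mathrm{ROB}(k)$ is an asymmetric $k$-center problem.

**Proposition 1.** *For every list $\mathcal X$ and all $X,X',Y\in\Phi$,*
$$Z(\mathcal X)=\max_{Y\in\Phi}\min_{X\in\mathcal X}D(X,Y),\tag{1}$$
$$D(X,Y)\le D(X,X')+D(X',Y),\tag{2}$$
$$D(X,Y)-D(Y,X)=2\bigl(m(X)-m(Y)\bigr).\tag{3}$$

**Proof.** We have $Z(\mathcal X)=\max_Y\max_S\min_X\{F(X,S)-F(Y,S)\}$. For a fixed $Y$, the scenario with costs $\underline c_e$ on $Y$ and $\bar c_e$ elsewhere maximizes $F(X,S)-F(Y,S)$ for all $X$ simultaneously. This gives (1). Inequality (2) follows from the second expression for $D$, and (3) from the first. □

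## 3. An $O(\sqrt{n/\log n})$-approximation algorithm for problem ROB(2)

Throughout this section, $R=OPT_2$ and $M$ is an optimal solution for the midpoint scenario. We put
$$g(Y)=D(M,Y),\qquad z=Z(\{M\})=\max_{Y\in\Phi}g(Y),\qquad Y^\circ=Y\,\triangle\,M.$$
For a vector $\pi$ with $0\le\pi\le\ell$, let $S(\pi)$ be the scenario with costs $\bar c_e-\pi_e$ for $e\in M$ and $\underline c_e+\pi_e$ for $e\notin M$. Every scenario has this form, and
$$F(M,S(\pi))-F(Y,S(\pi))=g(Y)-\pi(Y^\circ).\tag{4}$$
Thus $\mathtt{AOpt}(S(\pi))$ maximizes $g(Y)-\pi(Y^\circ)$. In particular, $Y_0=\mathtt{AOpt}(S(0))$ satisfies $g(Y_0)=z$. From (4) we also obtain
$$D(X,Y)=g(Y)-g(X)+\ell(X^\circ\setminus Y^\circ),\qquad m(Y)-m(M)=\tfrac12\ell(Y^\circ)-g(Y).\tag{5}$$

The first proposition shows that $M$ can serve as one member of the pair.

**Proposition 2.** *There is a solution $B\in\Phi$ such that:*

(a) *$D(B,Y)\le R$ for every $Y\in\Phi$ with $g(Y)>2R$;*

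(b) *$Z(\{M,P\})\le\max\{2R,\ R+D(P,B)\}$ for every $P\in\Phi$;*

(c) *if $z>2R$, then $g(B)\ge z-R$.*

**Proof.** Let $\{A,B\}$ be an optimal list, possibly with $A=B$. By (1), we may assume that $D(A,M)\le R$. Since $m(M)\le m(A)$, equality (3) gives $D(M,A)\le R$. Hence, by (2), $D(A,Y)\le R$ implies $g(Y)\le 2R$, and (a) follows from (1). Part (b) follows from (a), (1) and (2). If $z>2R$, then $z=D(M,Y_0)\le g(B)+D(B,Y_0)\le g(B)+R$. □

We fix such a solution $B$ for the analysis. The farthest point rule would take $Y_0$ as the second solution, and this can be arbitrarily bad. Consider the shortest path problem with an arc $e_1=(s,t)$ of cost $[L,L]$, an arc $e_2=(s,v)$ of cost $[0,2L]$, and two parallel arcs $e_3,e_4$ from $v$ to $t$ of costs $[0,L]$ and $[1,1]$, where $L>2$. Then $M=\{e_1\}$, $Y_0=\{e_2,e_3\}$ and $Z(\{M,Y_0\})=L-1$, whereas $Z(\{M,\{e_2,e_4\}\})=1$.

The idea of our algorithm is to start from $Y_0$ and remove the elements of $Y^\circ\setminus B^\circ$ by penalizing them. Since $B$ is unknown, we try a family of penalty vectors. Each of them must be small in total, for otherwise the solver may return to the vicinity of $M$.

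Fix an integer $h$ with $1\le h\le n$, and let $a=\lceil\sqrt{n/h}\,\rceil$. Split $E$ into blocks $E_{ij}$, $1\le i\le a$, $1\le j\le h$, each with at most $a$ elements. For a *scale* $r>0$, put
$$u_e=\min\{\ell_e/2,\ 3ar\}.$$
An *$r$-test* is a vector $p$ specified by an index $i$ and nonnegative integers $\kappa_1,\dots,\kappa_h$ with sum $2h$. It has $p_e=\min\{u_e,\kappa_jr/h\}$ for $e\in E_{ij}$, $1\le j\le h$, and $p_e=0$ elsewhere. There are at most $a\,8^h$ tests.

**Proposition 3.** *Every $r$-test satisfies $0\le p\le u$ and $p(E)\le 2ar$. If $T\subseteq E$ and $u(T)\ge 3ar$, then $p(T)\ge 2r$ for some $r$-test $p$.*

**Proof.** The first claim holds because $p(E_{ij})\le a\kappa_jr/h$. For the second, choose $i$ such that the numbers $\tau_j=u(T\cap E_{ij})$ have sum at least $3r$. Then $\sum_j\lfloor h\tau_j/r\rfloor\ge 2h$, so there are nonnegative integers $\kappa_j\le h\tau_j/r$ with sum $2h$. The corresponding test satisfies
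$$p(T\cap E_{ij})\ge\min\{\tau_j,\kappa_jr/h\}=\kappa_jr/h.$$
Summing over $j$ gives the claim. □

The following procedure decreases the potential $\psi(Y)=u(Y^\circ)-g(Y)$.

> **Procedure** $\mathtt{Descend}(r)$
>
> 1. $Y\leftarrow Y_0$.
> 2. For every $r$-test $p$, set $\pi_e=p_e$ for $e\in Y^\circ$ and $\pi_e=u_e$ for $e\notin Y^\circ$, and compute $Y_p\leftarrow\mathtt{AOpt}(S(\pi))$.
> 3. If $\psi(Y_p)\le\psi(Y)-r$ for some $p$, then set $Y\leftarrow Y_p$ and go to step 2. Otherwise return $Y$.

We have $\psi(Y_0)\le 3anr-z$, and $\psi(Y)\ge -z$ for all $Y\in\Phi$. So, for every $r$, step 2 is executed at most $3an+1$ times.

**Proposition 4.** *If $r\ge R$ and $z>(2a+4)r$, then the solution $Y$ returned by $\mathtt{Descend}(r)$ satisfies*
$$g(Y)\ge g(B)-R\qquad\text{and}\qquad \ell(Y^\circ\setminus B^\circ)<6ar.$$

**Proof.** Call a solution $Y$ *close* if $D(B,Y)\le R$ and $g(Y)\ge g(B)-R$. By Proposition 2(a), $Y_0$ is close. Let the current solution $Y$ be close, let $p$ be a test, and write $Y'=Y_p$. We first show that $Y'$ is close.

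By (5), $\ell(B^\circ\setminus Y^\circ)\le 2R$. Hence
$$\pi(B^\circ)\le p(E)+u(B^\circ\setminus Y^\circ)\le 2ar+R.$$
The optimality of $Y'$ gives
$$g(Y')-\pi(Y'^\circ)\ge g(B)-\pi(B^\circ).\tag{6}$$
Together with Proposition 2(c), this yields $g(Y')\ge z-2R-2ar>2R$. Therefore $D(B,Y')\le R$. Using (6), $\pi\le\ell/2$ and (5), we get
$$g(B)-g(Y')\le\pi(B^\circ\setminus Y'^\circ)\le\tfrac12\ell(B^\circ\setminus Y'^\circ)\le\tfrac12\bigl(R+g(B)-g(Y')\bigr).$$
Thus $g(B)-g(Y')\le R$, and $Y'$ is close. By induction, the returned solution is close.

We now estimate the progress. The vector $u-\pi$ is nonnegative and vanishes outside $Y^\circ$. So (6) and (5) imply
$$\begin{aligned}
\psi(Y')&=\pi(Y'^\circ)-g(Y')+(u-\pi)(Y'^\circ)\\
&\le\pi(B^\circ)-g(B)+u(Y^\circ)-p(Y^\circ)\\
&=\psi(Y)-p(Y^\circ\setminus B^\circ)+\bigl[u(B^\circ\setminus Y^\circ)+g(Y)-g(B)\bigr]\\
&\le\psi(Y)-p(Y^\circ\setminus B^\circ)+R.
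\end{aligned}$$
If $u(Y^\circ\setminus B^\circ)\ge3ar$, then by Proposition 3 some test decreases $\psi$ by at least $2r-R\ge r$. Hence the returned solution has $u(Y^\circ\setminus B^\circ)<3ar$. In particular, $u_e=\ell_e/2$ for all $e\in Y^\circ\setminus B^\circ$, and the second inequality follows. □

The value of $R$ is unknown, but $O(n\log n)$ scales are enough. For $z>0$, let
$$\Omega=\{z\}\cup\{\ell_e:\ell_e>0\},\qquad I=\lceil\log_2(7n)\rceil,\qquad \mathcal R=\{2^i\omega:\ \omega\in\Omega,\ i\in\mathbb Z,\ |i|\le I\}.$$

**Proposition 5.** *If $z>(4a+8)R$, then some $r\in\mathcal R$ satisfies $r\ge R$ and $z>(2a+4)r$, and every $T\subseteq E$ with $\ell(T)<6ar$ has $\ell(T)\le12aR$.*

**Proof.** If $\Omega$ meets the interval $[2^{-I}R,\,2^IR]$, then $\mathcal R$ contains a number $r\in[R,2R]$, which has the required properties.

Otherwise $z>2^IR$. Let $\omega$ be the smallest member of $\Omega$ that exceeds $2^IR$, and put $r=2^{-I}\omega>R$. Since $1\le a\le n$, we have $(2a+4)r\le6ar<\omega\le z$. If $\ell(T)<6ar$, then each $e\in T$ has $\ell_e<\omega$, and hence $\ell_e\le2^{-I}R$. Thus $\ell(T)\le R$. □

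The complete algorithm uses the midpoint costs twice, once for each member of the pair.

> **Algorithm AP** (Algorithm for a Pair)
>
> 1. Compute $M$, $Y_0$ and $z$. If $z=0$, then return $\{M\}$.
> 2. $\mathcal C\leftarrow\{Y_0\}\cup\{\mathtt{Descend}(r):r\in\mathcal R\}$.
> 3. Let $P$ minimize $m(P)$ among the members of $\mathcal C$ with $g(P)\ge z/2$.
> 4. Return $\{M,P\}$.

**Theorem 1.** *Algorithm AP has ratio at most $12\lceil\sqrt{n/h}\,\rceil+4$ and makes $O(8^hn^3\log n)$ calls to $\mathtt{AOpt}$. For $h=\lceil\log_2n\rceil$ and a polynomial time solver, it is a polynomial time $O(\sqrt{n/\log n})$-approximation algorithm for $\mathrm{ROB}(2)$.*

**Proof.** The number of calls is at most $2+|\mathcal R|(3an+1)a8^h$, and $a^2\le4n$. If $z\le(4a+8)R$, then $M$ alone has maximal regret at most $(12a+4)R$.

Assume that $z>(4a+8)R$. Take $r$ from Proposition 5, and let $Y=\mathtt{Descend}(r)$. By Propositions 4 and 2(c), $g(Y)\ge z-2R\ge z/2$, so $m(P)\le m(Y)$. By (5) and Propositions 4 and 5,
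$$2\bigl(m(Y)-m(B)\bigr)\le\ell(Y^\circ\setminus B^\circ)+2\bigl(g(B)-g(Y)\bigr)\le(12a+2)R.$$
Since $g(P)\ge z/2>2R$, we have $D(B,P)\le R$. Now (3) gives $D(P,B)\le(12a+3)R$, and Proposition 2(b) completes the proof. □

Step 3 tries to minimize $m(P)$ subject to a lower bound on $g(P)$. For paths, this can be done directly by the rounding technique used for restricted shortest paths [9].

**Proposition 6.** *For the shortest path problem with nonnegative cost intervals and $0<\delta\le1/6$, problem $\mathrm{ROB}(2)$ is approximable within $3+6\delta$ in time polynomial in the input size and $1/\delta$.*

**Proof.** We may assume that $z>0$. Compute the reduced arc costs with respect to the distances from $s$ under $S(0)$. They are nonnegative, and an $s$–$t$ path $Y$ has reduced cost $z-g(Y)$. Round them down to multiples of $\delta z/n$.

Among the paths of rounded cost at most $z/3$, which include $Y_0$, find a path $P$ of minimum midpoint cost. This is a shortest path computation in a graph with $O(n/\delta)$ copies of each node. Cycles can be deleted because both costs are nonnegative. We have $g(P)\ge(2/3-\delta)z$.

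If $(2/3-\delta)z\le2R$, then $Z(\{M,P\})\le z\le(3+6\delta)R$. Otherwise $g(P)>2R$, so $D(B,P)\le R$. Moreover, $z>3R$, so $B$ has reduced cost at most $R<z/3$ by Proposition 2(c). Hence $m(P)\le m(B)$, and (3) gives $D(P,B)\le R$. By Proposition 2(b), $Z(\{M,P\})\le2R$. □

## 4. Lower bounds for problem ROB(2)

In this section, we show that Algorithm AP is optimal among oracle algorithms up to a constant factor. Let $\alpha\ge3$ and $t\ge1$ be integers. Let $E$ be the union of disjoint sets $U$ and $V$, each with at least $\alpha t$ elements. The cost interval is $[0,1]$ on $U$ and $[1,1]$ on $V$, so
$$D(X,Y)=|(X\setminus Y)\cap U|+|X\cap V|-|Y\cap V|.$$
Define
$$\Phi_0=\{X\subseteq E:\ |U\setminus X|\le t\ \text{ or }\ |X\cap V|\ge\alpha t\}.$$
A *planted solution* is a set $B=(U\setminus T)\cup K$, where $T\subseteq U$, $|T|=\alpha t$, $K\subseteq V$ and $|K|=t$. It does not belong to $\Phi_0$.

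**Proposition 7.** *If $\Phi=\Phi_0\cup\{B\}$, then $OPT_2\le2t$, and every list that omits $B$ has maximal regret at least $(\alpha-2)t$.*

**Proof.** Let $A$ consist of $\alpha t$ elements of $V$, so that $A\in\Phi_0$. If $|Y\cap V|\ge\alpha t$, then $D(A,Y)\le0$. If $|U\setminus Y|\le t$ or $Y=B$, then $D(B,Y)\le2t$. By (1), $Z(\{A,B\})\le2t$. On the other hand, every $X\in\Phi_0$ satisfies $D(X,B)=|X\cap T|+|X\cap V|-t\ge(\alpha-2)t$. □

We next show that a cost vector can reveal $B$ only if it is strongly correlated with $T$ or with $K$. Given $c\in\mathbb R^E$, put $w_e=\max\{c_e,0\}$. Let $\nu$ be the $t$-th largest value of $w$ on $U$, and let $\beta$ be the $(\alpha t)$-th smallest value of $w$ on $V$. Define
$$w'_e=\min\{w_e,\nu\}\ \ (e\in U),\qquad\Lambda=w'(U),\qquad V_c=\{e\in V:w_e<\beta\}.$$
Note that $|V_c|<\alpha t$.

**Proposition 8.** *If $c(B)<c(X)$ for all $X\in\Phi_0$, then*
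$$\text{(a)}\quad w'(T)>\frac{t\nu}2+\frac{\Lambda}{4\alpha}\qquad\text{or}\qquad\text{(b)}\quad|K\cap V_c|>\frac t2.$$

**Proof.** Let $V^-=\{e\in V:c_e<0\}$. Take $W\subseteq U$ and $K'\subseteq V$ with $|W|\le t$ or $|K'|\ge\alpha t$. The set $(U\setminus\{e\in W:c_e>0\})\cup K'\cup V^-$ belongs to $\Phi_0$ and costs $c(U)+c(V^-)-w(W)+w(K')$. The cost of $B$ is at least $c(U)+c(V^-)-w(T)+w(K)$. Hence
$$w(T)-w(K)>w(W)-w(K').\tag{7}$$

First, let $W$ consist of the $t$ elements of $U$ with the largest values of $w$, and let $K'=\emptyset$. Then $w(W)=t\nu+(w-w')(U)$, while $w(T)\le w'(T)+(w-w')(U)$. So (7) gives
$$w(K)+t\nu<w'(T).\tag{8}$$
Second, let $W=U$, and let $K'$ consist of the $\alpha t$ elements of $V$ with the smallest values of $w$. Then (7) gives
$$\alpha t\beta>w(U\setminus T)\ge\Lambda-w'(T).\tag{9}$$

Suppose that both (a) and (b) fail. Then $w(K)\ge t\beta/2$, and (8) yields $t\beta/2+t\nu/2<\Lambda/(4\alpha)$. It follows that $\alpha t\beta<\Lambda/2$ and $w'(T)<\Lambda/(2\alpha)\le\Lambda/2$. This contradicts (9). □

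**Theorem 2.** *Let $t=\lceil2\ln(8Q+8)\rceil$, and suppose that $\alpha=\lfloor\sqrt{n/(16t)}\rfloor\ge3$. Every randomized oracle algorithm for $\mathrm{ROB}(2)$ that makes at most $Q$ calls on instances with $n$ elements has ratio at least $\alpha/2-1$. This holds even if all intervals are $[0,1]$ or $[1,1]$.*

**Proof.** Let $U$ consist of $\alpha t$ groups of size $8\alpha$, and let $V$ consist of $t$ groups of size $8\alpha^2$. This uses $16\alpha^2t\le n$ elements. The remaining elements belong to no solution. Form $T$ and $K$ by choosing one element from each group, independently and uniformly.

Fix a vector $c$. A sum $\xi$ of independent $[0,1]$-valued variables with $\mathbb E\xi=\mu$ satisfies the Chernoff bound
$$\Pr[\xi>x]\le\exp\bigl((\mathrm e^\lambda-1)\mu-\lambda x\bigr),\qquad\lambda>0.$$
Event (a) is impossible if $\nu=0$. Otherwise take $\xi=w'(T)/\nu$, for which $\mu=\Lambda/(8\alpha\nu)$. With $x=t/2+2\mu$ and $\lambda=1$, we see that (a) has probability at most $\mathrm e^{-t/2}$. For (b), take $\xi=|K\cap V_c|$, for which $\mu\le t/(8\alpha)\le t/24$. With $x=t/2$ and $\lambda=2$, we get the same bound. By Proposition 8, $B$ is strictly cheaper than all members of $\Phi_0$ with probability at most $2\mathrm e^{-t/2}$.

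Fix a solver for $\Phi_0$. Let the solver for $\Phi_0\cup\{B\}$ give the same answer unless $B$ is strictly cheaper. Fix the random bits of the algorithm and consider its run on $\Phi_0$. This run determines at most $Q$ cost vectors and at most two output sets, all independent of $B$. The run on $\Phi_0\cup\{B\}$ differs from it with probability at most $2Q\mathrm e^{-t/2}$. Each of the two fixed output sets equals $B$ with probability at most $\mathrm e^{-t/2}$.

So the output contains $B$ with probability at most $(2Q+2)\mathrm e^{-t/2}\le1/4$. Averaging over the random bits, there is a fixed $B$ for which the same bound holds. By Proposition 7, a list with ratio less than $\alpha/2-1$ must contain $B$. □

Theorems 1 and 2 together give the main result.

**Corollary 1.** *The best ratio of an oracle algorithm for $\mathrm{ROB}(2)$ that makes polynomially many calls in $n$ is $\Theta(\sqrt{n/\log n})$, whether or not randomization is allowed.*

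Proposition 8 also gives a bound outside the oracle model. We use two known results.

- If a polynomial time algorithm finds the satisfying assignment of every CNF formula that has exactly one, then NP = RP [14].
- Given a set $\mathcal P\subseteq\mathbb F_q^2$ and $\sigma\ge1$, all polynomials of degree at most $\sigma$ whose graphs contain more than $\sqrt{\sigma|\mathcal P|}$ points of $\mathcal P$ can be listed in time polynomial in $|\mathcal P|$, $\sigma$ and $q$ [8].

**Theorem 3.** *For every $\delta\in(0,1/4)$ there is a combinatorial optimization problem, polynomially solvable for all rational costs, for which $\mathrm{ROB}(2)$ has no polynomial time $n^{1/4-\delta}$-approximation algorithm unless NP = RP.*

**Proof.** Fix an integer $j>1/(8\delta)$. An instance is specified by a CNF formula $\varphi$ with $\sigma\ge3$ variables. Put $\alpha=\sigma^j$ and $t=4\sigma\alpha$, and let $q$ be the smallest prime with $q\ge\alpha t$, so that $q\le2\alpha t$. Let $U$ and $V$ be disjoint copies of $\{0,\dots,\alpha t-1\}\times\mathbb F_q$ and $\{0,\dots,t-1\}\times\mathbb F_q$.

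For $x\in\{0,1\}^\sigma$, let $f_x$ be the polynomial of degree less than $\sigma$ with coefficient vector $x$. Its graphs $T_x\subseteq U$ and $K_x\subseteq V$ define a planted solution $B_x$, from which $x$ can be recovered by interpolation. Put
$$\Phi=\Phi_0\cup\{B_x:\ x\text{ satisfies }\varphi\}.$$

We show that the deterministic problem is polynomial. Given $c$, a cheapest member of $\Phi_0$ is found by sorting. Any strictly cheaper $B_x$ satisfies (a) or (b) of Proposition 8. In case (b),
$$|K_x\cap V_c|>t/2=\sqrt{\sigma\alpha t}\ge\sqrt{\sigma|V_c|}.$$
In case (a), let $U_y=\{e\in U:w_e>y\}$. Since $w'(T_x)=\int_0^\nu|T_x\cap U_y|\,dy$ and $\Lambda=\int_0^\nu|U_y|\,dy$, some $y$ satisfies
$$|T_x\cap U_y|>\frac t2+\frac{|U_y|}{4\alpha}\ge\sqrt{\frac{t|U_y|}{2\alpha}}\ge\sqrt{\sigma|U_y|}.$$
There are at most $|U|+1$ distinct sets $U_y$. Applying [8] to them and to $V_c$, we obtain a polynomial list containing every such $x$. It remains to check $\varphi$ and compare the costs.

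Now suppose that $\varphi$ has exactly one satisfying assignment $x$. We have $n\le4\alpha^2t^2=64\sigma^{4j+2}$. By the choice of $j$, $n^{1/4-\delta}<\alpha/2-1$ once $\sigma$ exceeds a constant, and smaller formulas can be solved by enumeration. By Proposition 7, an $n^{1/4-\delta}$-approximation algorithm returns $B_x$ and thus finds $x$. The theorem follows from [14]. □

## 5. Inapproximability of problem ROB(k) for $k\ge3$

With three solutions, it becomes hard even to find a list of zero regret when one exists. Let $d_1,\dots,d_N$ be positive integers with sum $d$, and let $b$ be an integer with $0\le b\le d$. For each $i$, introduce elements $e_i$ and $e'_i$, both with cost interval $[0,d_i]$. Add elements $f_0,f_1,f_2$ with precise costs $d$, $d-b+1$ and $b+1$, respectively. For $J\subseteq\{1,\dots,N\}$, write $d(J)=\sum_{i\in J}d_i$, and define
$$X_1=\{e_1,\dots,e_N,f_1\},\qquad X_2=\{e'_1,\dots,e'_N,f_2\},$$
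$$Y_J=\{e_i:i\notin J\}\cup\{e'_i:i\in J\}\cup\{f_0\}.$$

**Proposition 9.** *Let $\Phi$ consist of $X_1$, $X_2$, one solution $Y_{J^*}$ with $d(J^*)=b$, and any solutions $Y_J$ with $d(J)\ne b$. Then $Z(\{X_1,X_2,Y_{J^*}\})=0$, and every list that omits $Y_{J^*}$ has maximal regret at least 1.*

**Proof.** The definition of $D$ gives
$$D(X_1,Y_J)=d(J)-b+1,\qquad D(X_2,Y_J)=b+1-d(J),\qquad D(Y_{J'},Y_J)=d(J\triangle J').$$
If $d(J)\ne b$, then one of the first two values is nonpositive. Also, $D(X,Y_{J^*})\ge1$ for all $X\in\Phi\setminus\{Y_{J^*}\}$. Both claims follow from (1). □

**Theorem 4.** *Let $k\ge3$ and $n=4b+3$, where $b\ge1$. A randomized oracle algorithm for $\mathrm{ROB}(k)$ with any finite ratio must make at least $\frac12\binom{2b}{b}-k$ calls in the worst case. For fixed $k$, this number is $2^{\Omega(n)}$.*

**Proof.** Take $N=2b$ and $d_i=1$ for all $i$. Let $\Phi_0=\{X_1,X_2\}\cup\{Y_J:|J|\ne b\}$, and add $Y_{J^*}$ for a uniformly random set $J^*$ of size $b$. By Proposition 9, $OPT_k=0$, and the algorithm must return $Y_{J^*}$.

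Suppose that $Y_{J^*}$ is strictly cheaper than all members of $\Phi_0$ under a vector $c$. Comparing it with the solutions $Y_{J^*\triangle\{i\}}$ shows that $J^*=\{i:c_{e'_i}<c_{e_i}\}$. So each call reveals at most one set $J^*$. As in the proof of Theorem 2, an algorithm making $Q$ calls succeeds with probability at most $(Q+k)/\binom{2b}{b}$. □

The same construction can be realized by a classical problem. In the minimum $s$–$t$ cut problem, a solution is the set of arcs leaving a node set that contains $s$ but not $t$.

**Theorem 5.** *For every fixed $k\ge3$, problem $\mathrm{ROB}(k)$ for the directed minimum $s$–$t$ cut problem with nonnegative cost intervals has no polynomial time algorithm with a finite ratio unless NP = RP.*

**Proof.** Take an instance $d_1,\dots,d_N,b$ of Subset Sum with exactly one solution $J^*$. Build a graph with nodes $s,t,v',v'',v_1,\dots,v_N$ and arcs
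$$e_i=(s,v_i),\quad e'_i=(v_i,t),\quad f_1=(s,v'),\quad f_0=(v',v''),\quad f_2=(v'',t),$$
with the costs given above. For all $i$, add *heavy* arcs $(v_i,v')$ and $(v'',v_i)$ of precise cost $2d+2$.

Consider a cut without heavy arcs. If $v'$ is not on its source side, then the cut is $X_1$. If $v''$ is on its source side, then the cut is $X_2$. In the remaining case it is $Y_J$, where $J$ indexes the nodes $v_i$ on the source side.

A cut $X$ with a heavy arc always costs at least $2d+2$. The cut $X_1$ always costs at most $2d+1$, so $D(X_1,X)\le0$. The cut $Y_{J^*}$ costs $d$ when all costs are at their lower bounds, so $D(X,Y_{J^*})\ge1$. Hence these additional cuts do not affect the conclusions of Proposition 9. Thus $OPT_k=0$, and any algorithm with a finite ratio finds $J^*$.

Finally, introducing a variable for each gate turns a CNF formula into one with at most three literals per clause and preserves the number of satisfying assignments. The reduction to Subset Sum in [4, Section 34.5.5], which has slack values 1 and 2 for each clause, also preserves the number of solutions. The theorem follows from [14]. □

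The reduction uses large costs, and it concerns cuts. We do not know whether lists of three paths or three assignments, two of the problems that motivated [11], admit a constant ratio. For the complexity of the basic problems in the case $k=1$, see the survey [10].

## References

[1] A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, M. Simonovits, Deterministic and randomized polynomial-time approximation of radii, Mathematika 48 (2001) 63–105.

[2] C. Buchheim, J. Kurtz, Min–max–min robust combinatorial optimization, Math. Program. 163 (2017) 1–23.

[3] E. Conde, A 2-approximation for minmax regret problems via a mid-point scenario optimal solution, Oper. Res. Lett. 38 (2010) 326–327.

[4] T.H. Cormen, C.E. Leiserson, R.L. Rivest, C. Stein, Introduction to Algorithms, third ed., MIT Press, Cambridge, 2009.

[5] A. Crema, Min max min robust (relative) regret combinatorial optimization, Math. Methods Oper. Res. 92 (2020) 249–283.

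[6] S. Dobzinski, J. Vondrák, From query complexity to computational complexity, in: Proc. 44th ACM Symp. on Theory of Computing, 2012, pp. 1107–1116.

[7] T.F. Gonzalez, Clustering to minimize the maximum intercluster distance, Theoret. Comput. Sci. 38 (1985) 293–306.

[8] V. Guruswami, M. Sudan, Improved decoding of Reed–Solomon and algebraic-geometry codes, IEEE Trans. Inform. Theory 45 (1999) 1757–1767.

[9] R. Hassin, Approximation schemes for the restricted shortest path problem, Math. Oper. Res. 17 (1992) 36–42.

[10] A. Kasperski, P. Zieliński, Robust discrete optimization under discrete and interval uncertainty: A survey, in: Robustness Analysis in Decision Aiding, Optimization, and Analytics, Springer, 2016, pp. 113–143.

[11] A. Kasperski, P. Zieliński, An approximation algorithm for interval data minmax regret combinatorial optimization problems, Inform. Process. Lett. 97 (2006) 177–180.

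[12] A. Kasperski, P. Zieliński, Inapproximability of minmax regret optimization problems with interval costs, arXiv:2612.24935, 2026.

[13] S. Lutz, D. Vos, M.T.J. Spaan, A. Lukina, Optimizing minimax regret in uncertain MDPs with small sets of policies, arXiv:2608.02509, 2026.

[14] L.G. Valiant, V.V. Vazirani, NP is as easy as detecting unique solutions, Theoret. Comput. Sci. 47 (1986) 85–93.
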